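# A SHORT PROOF OF THE EQUIOSCILLATION CRITERION FOR MINIMUM MEDIAN RESIDUAL FITTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For n ≥ 4 points (xᵢ,yᵢ) in general position, let f(α,β) be the high median of the absolute residuals from the line y = α + βx. Steele and Steiger characterized the local minima of f by three conditions. We obtain their necessity and sufficiency together, from one count of signs. The characterization holds for all local minima when the xᵢ are distinct. If two xᵢ coincide it can fail, but it still holds for strict local minima, and we determine the others. An O(n³) fitting algorithm follows, as does the known number of local minima for distinct xᵢ. A version for k predictors is given under a nondegeneracy assumption.

## 1 INTRODUCTION

A line y = α + βx leaves the residuals rᵢ = yᵢ − (α + βxᵢ) at n data points. The minimum median residual fit, also called least median of squares, is a line minimizing

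$$f(\alpha,\beta)=\operatorname{median}(|r_i|). \tag{1}$$

Its appeal is that almost half of the data can be corrupted without carrying the fit arbitrarily far away (Rousseeuw [7]). The price is that f is not convex. The central result of Steele and Steiger [9], their Main Lemma, identifies the local minima of f. They deduced that there can be quadratically many and that the best can be found in time O(n³). Edelsbrunner and Souvaine [5] later reached O(n²).

The proof in [9] treats the conditions one at a time. It uses a translation and three rotations of the line for necessity, and a further argument for sufficiency. The other approach we know writes f as a minimum, over subsets of the data, of the largest absolute residual in the subset. It then applies the optimality conditions for Chebyshev fitting (see Krivulin [6], Stromberg [10], and Bertsimas and Mazumder [2]). This rests on the alternation theorem or on linear programming duality. To get the full characterization from it, one must still examine all the subsets that tie for the minimum.

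We ask instead how many of the median sized residuals can be reduced at once. The answer uses only the fact that an affine function changes sign at most once, and it gives all three conditions in both directions. No sequence of motions, reduction to subsets, or optimality theorem is needed.

The ingredients have precedents. Perturbing a fit by a function with the signs of its extreme residuals is the classical device of Chebyshev approximation [4]. Counting the active functions that decrease in a given direction occurs in the order-value optimization of Andreani, Dunder and Martínez [1]. Sign patterns that an affine function can reproduce underlie the regression depth of Rousseeuw and Hubert [8]. What we offer is the short derivation that results from combining these ideas.

The next section proves the characterization. The last section recovers the count of local minima and the cubic algorithm, and treats higher dimensions. We do not address the two conjectures on expected running time in [9].

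Until the final remarks on higher dimensions, we assume n ≥ 4 and use the conventions of [9]. The data are in <u>general position</u>: no line contains three of the points, and the lines joining different pairs are never parallel. The median is the <u>high median</u>, the m-th smallest value with m = ⌊n/2⌋ + 1. Thus, for every h,

$$f(\alpha,\beta)<h \iff \text{more than } n/2 \text{ of the } |r_i| \text{ are} <h, \tag{2}$$

and the same holds with ≤ in place of < on both sides.

## 2 THE STRUCTURE OF LOCAL MINIMA

Fix (α,β) and put h = f(α,β). Divide the indices into

$$S=\{i:|r_i|<h\},\qquad M=\{i:|r_i|=h\},\qquad B=\{i:|r_i|>h\}.$$

By the definition of the median, |S| + |M| > n/2. We have h > 0, since otherwise m ≥ 3 points would be collinear. Also |M| ≤ 3, since the points of M lie on two parallel lines. The line "equioscillates" on points p, q, t if $x_p<x_q<x_t$ and $r_p=-r_q=r_t$.

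> **Main Lemma** (Steele and Steiger). Suppose the points of M have distinct abscissae. Then (α,β) is a local minimum of f if and only if
>
> (i) |M| = 3,
>
> (ii) the line equioscillates on the points of M, and
>
> (iii) |B| − |S| ≥ 1.

**Proof:** Adding an affine function u to the line changes the residuals to rᵢ − u(xᵢ). Say that u *matches* i ∈ M if rᵢu(xᵢ) > 0, and let c be the largest number of indices matched by a single u. When the coefficients of u are small, the new residuals of size less than h are exactly those of S and those matched by u. Since scaling u down does not change what it matches, (2) gives

$$(\alpha,\beta)\text{ is a local minimum}\iff |S|+c\le n/2. \tag{3}$$

An affine function changes sign at most once, and it can do so anywhere and in either direction. As |M| ≤ 3, all of M can therefore be matched except when its residual signs, from left to right, are + − + or − + −. That exception is precisely (i) and (ii).

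If (i) or (ii) fails, then |S| + c = |S| + |M| > n/2, so (α,β) is not a local minimum. If both hold, then c = 2, because a constant matches the two outer points. Since n = |S| + 3 + |B|, the inequality in (3) is then (iii). ■

This proves the characterization. The proviso about abscissae is not stated in [9], whose definition of general position permits one vertical pair, but it cannot be omitted. For the data (0,1), (0,−1), (1,0), (2,5), we have f(α,β) = 1 + |α| near (0,0). This is a local minimum with |M| = 2.

The next statement shows that the proviso disappears if minima are understood to be strict, and it accounts for all the exceptions.

> **Tie Lemma.** (a) If two points of M share an abscissa, then (α,β) is a local minimum if and only if |S| + |M| = m. Such a minimum is never strict.
>
> (b) With no proviso on the abscissae, (α,β) is a strict local minimum if and only if (i)–(iii) hold.

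**Proof:** (a) Let p and q be the two points, so that $r_p=-r_q$. No u matches both, while a suitable constant matches all of M but one. Hence c = |M| − 1. The derivation of (3) did not use distinct abscissae, and its inequality now says |S| + |M| ≤ m. The reverse inequality always holds.

Next take $u(x)=\varepsilon(x-x_p)$. If M has a third point, its abscissa is not $x_p$, and we choose the sign of ε to match it. For small ε all residuals of S ∪ M keep size at most h. So f does not increase, and the minimum is not strict.

(b) Necessity follows from (a) and the Main Lemma. Conversely, assume (i)–(iii), with M = {p,q,t} and $x_p<x_q<x_t$. The value $u(x_q)$ is an average of $u(x_p)$ and $u(x_t)$ with positive weights. Hence rᵢu(xᵢ) ≥ 0 for all i ∈ M only if u = 0. Every small u ≠ 0 therefore enlarges a residual of M. It leaves at most |S| + 2 ≤ n/2 residuals of size at most h, so f increases. ■

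For later use, note that under (i) condition (iii) is equivalent to |S| + 3 = m. Thus |S| + |M| = m at every local minimum.

## 3 COUNTING, COMPUTING AND HIGHER DIMENSIONS

Steele and Steiger constructed data with quadratically many local minima. Krivulin [6] gave the exact number, with a sketch of a proof by double counting subsets. In the plane it can be read off from the alternation of minima and maxima of a function of one variable.

> **Corollary.** If the xᵢ are distinct, f has exactly $\binom{\lceil n/2\rceil+1}{2}$ local minima.

**Proof:** To a triple with $x_p<x_q<x_t$ attach the closed strip between the line through p and t and its parallel through q. The center line of this strip is the only line that equioscillates on the triple. Let $N_j$ be the number of triples whose strip contains exactly j data points. By the Main Lemma, f has $N_m$ local minima.

Fix j with 3 ≤ j ≤ n. For each β, arrange the numbers zᵢ = yᵢ − βxᵢ as $z_{(1)}\le\dots\le z_{(n)}$. The windows of j consecutive ranks have widths

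$$w_a(\beta)=z_{(a+j-1)}-z_{(a)},\qquad a=1,\dots,n-j+1.$$

Each $w_a$ is continuous and nonnegative, with finitely many linear pieces. No piece is flat, since the xᵢ are distinct. So $w_a$ begins by decreasing and ends by increasing, and it has one more local minimum than it has local maxima.

At any β at most one pair $z_p,z_t$ crosses, by general position. The slope of $w_a$ changes only if one of the two ranks they exchange is an end of the window. As j ≥ 3, the other end belongs to a third point q. Near the crossing, $w_a$ is the larger of $|z_p-z_q|$ and $|z_t-z_q|$ if both ranks are in the window, and the smaller if only one is.

The differences $z_p-z_q$ and $z_t-z_q$ have the same nonzero value at the crossing, and their slopes are $x_q-x_p$ and $x_q-x_t$. So there is an extremum exactly when $x_q$ lies between $x_p$ and $x_t$. If both ranks are in the window it is a minimum, and the strip of the triple contains j points. Otherwise it is a maximum, and the strip contains j + 1 points.

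Every triple whose strip contains j or j + 1 points arises exactly once in this way. Indeed β must be the slope of the strip, and the window must consist of the j ranks that start at q and run toward p and t. Summing minima less maxima over the windows gives

$$N_j-N_{j+1}=n-j+1.$$

Since $N_{n+1}=0$, we obtain $N_m=1+2+\dots+(n-m+1)$, and n − m + 1 = ⌈n/2⌉. ■

We turn to computation, again allowing a vertical pair. The following is Algorithm 2 of [9], arranged to examine both sides of each line.

**Strip Algorithm:**

- d\* ← ∞
- for each pair p,t with $x_p<x_t$
  - β ← $(y_t-y_p)/(x_t-x_p)$; α ← $y_p-\beta x_p$
  - for σ = +1 and σ = −1, if at least m − 2 of the numbers σ(yᵢ − α − βxᵢ) are positive
    - d ← the (m − 2)-th smallest of the positive ones
    - if d < d\*, then d\* ← d and (α\*,β\*) ← (α + σd/2, β)

An element of given rank among n numbers can be selected in time O(n) [3], so the cost is O(n³). By general position, each line examined is the center of a strip containing exactly m points, three of them on its boundary. Its value of f is therefore d/2. Conversely, every line with |M| = 3 and |S| + |M| = m is examined, since two points of M lie on one boundary of its strip and the third lies on the other.

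It remains to see that some global minimizer is such a line. A bound on f bounds the residuals at m ≥ 3 points, two of which have different abscissae. This confines (α,β) to finitely many parallelograms. As f is continuous, its global minimizers form a nonempty compact set. Choose one with β largest. It has |S| + |M| = m, as every local minimum does. If |M| < 3, the Main Lemma forces M to be a vertical pair {p,q}. Adding $\varepsilon(x-x_p)$ with small ε > 0 would then give a minimizer of larger slope. So |M| = 3, and the algorithm returns a global minimizer.

Finally, the derivation of (3) used only h > 0. It therefore applies to hyperplanes fitted to any data (xᵢ,yᵢ) with xᵢ ∈ ℝᵏ. Suppose that h > 0, that |M| ≤ k + 2, and that any k + 1 or fewer of the xᵢ, i ∈ M, are affinely independent. Then any k + 1 or fewer indices can be matched, so a local minimum requires |M| = k + 2.

In that case the values of u on M are subject to just one relation, Σλᵢu(xᵢ) = 0, in which every λᵢ is nonzero. All of M can be matched unless the products λᵢrᵢ have a common sign, and then c = k + 1. Under these assumptions, (3) says that the fit is a local minimum if and only if

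$$|M|=k+2,\qquad \text{the } \lambda_i r_i \ (i\in M)\text{ have a common sign},\qquad |B|-|S|\ge k.$$

## References

[1] Andreani, R., Dunder, C. and Martínez, J.M.
Order-Value Optimization: Formulation and Solution by Means of a Primal Cauchy Method.
*Mathematical Methods of Operations Research* 58, 2003.

[2] Bertsimas, D. and Mazumder, R.
Least Quantile Regression via Modern Optimization.
*Annals of Statistics* 42:2494–2525, 2014.

[3] Blum, M., Floyd, R.W., Pratt, V., Rivest, R.L. and Tarjan, R.E.
Time Bounds for Selection.
*Journal of Computer and System Sciences* 7:448–461, 1973.

[4] Cheney, E.W.
*Introduction to Approximation Theory.*
McGraw-Hill, 1966.

[5] Edelsbrunner, H. and Souvaine, D.L.
Computing Least Median of Squares Regression Lines and Guided Topological Sweep.
*Journal of the American Statistical Association* 85:115–119, 1990.

[6] Krivulin, N.
An Analysis of the Least Median of Squares Regression Problem.
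In *Computational Statistics*, Vol. 1, pages 471–476. Physica-Verlag, 1992. arXiv:1210.4963.

[7] Rousseeuw, P.J.
Least Median of Squares Regression.
*Journal of the American Statistical Association* 79:871–880, 1984.

[8] Rousseeuw, P.J. and Hubert, M.
Regression Depth.
*Journal of the American Statistical Association* 94:388–402, 1999.

[9] Steele, J.M. and Steiger, W.L.
*Algorithms and Complexity for a Statistical Problem. Minimum Median Residual Fitting.*
Technical Report DCS-TR-149, Rutgers University, 1984.

[10] Stromberg, A.J.
Computing the Exact Least Median of Squares Estimate and Stability Diagnostics in Multiple Linear Regression.
*SIAM Journal on Scientific Computing* 14:1289–1299, 1993.
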